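\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bo}{\beta^\circ}
\newcommand{\xb}{\bar x}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}

\title{\LARGE\bf Events per Variable Under Infinite Imbalance:\\ A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As the majority class grows, logistic regression and the other linear classifiers with subexponential weight functions approach a common coefficient vector. We determine how many minority observations $n$ this vector needs when there are $d$ log-concave features with arbitrary dependence. For $d$ up to a constant times $n^3$, its error equals the classical linear term plus a remainder of order $\sqrt d/n+d/n^2$, and this order is attained. Three sharp thresholds follow. In a correctly specified model, every Wald interval is asymptotically valid if $n\gg d$, every contrast is consistent if $n\gg d^{1/2}$, and almost all Wald intervals are valid if $n\gg d^{1/3}$. We also locate the majority sample size $N$ at which the limit takes hold. Logistic regression passes from complete separation to agreement with its limit as $\log N$ crosses the relative entropy between the classes plus $d/(2n)$.
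\end{abstract}

\section{Introduction}

A lender modeling default, or a physician modeling a rare disease, may record many features on a very large population and still observe few events. The practical question is how many features those events can support. The customary answer, which goes back to simulations of Peduzzi et al.\ \cite{peduzzi}, is that logistic regression needs about ten events per variable.

The infinite-imbalance limit is a natural setting for this question, because it leaves the events as the only source of error. Owen \cite{owen} showed that, with $n$ minority observations held fixed, the logistic slope vector converges as the majority sample size $N$ increases. The limit $\beta_*$ is the exponential tilt that moves the majority mean to the minority sample mean. Glasserman and Li \cite{gl} proved that the same limit arises from every asymptotically subexponential weight function, and they interpreted it as the best classifier against a worst-case alternative. They point out that this interpretation is no guarantee of performance. Neither paper examines how well $\beta_*$ estimates its population value, or how large $N$ must be when the number of features $d$ is large.

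We answer both questions for log-concave class distributions. We assume no independence, sparsity, or smoothness, and we place no bound on the true coefficients. In standardized coordinates, classical theory approximates the error in $\beta_*$ by the error in the minority mean, a vector of length about $\sqrt{d/n}$. We show that the remainder in this approximation has length at most of order
\[
\frac{\sqrt d}{n}+\frac{d}{n^2}.
\]
The classical approximation is therefore correct to first order whenever $d=o(n^3)$, a range in which the number of events per variable can tend to zero. An explicit family of distributions attains both terms. In that family, with $d$ proportional to $n^3$, none of the $d$ Wald intervals has the right coverage.

For finite $N$ we find a cutoff. Its location is the relative entropy of the worst-case alternative in \cite{gl}. Below it the two samples are separated by a hyperplane. Above it, logistic regression agrees with its limit to well within sampling error. When the signal is bounded, the largest number of variables that can be fitted is asymptotically $2n\log N$ over a wide range of sample sizes.

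In fixed dimension, Wang \cite{wang} proves asymptotic normality for rare-event logistic regression, and Goldman and Zhang \cite{goldman} study fluctuations around Owen's limit. For Gaussian features with $d$, $n$, and $N$ proportional, Cand\`es and Sur \cite{cs} find the boundary for separation, and Sur and Cand\`es \cite{sc} show that classical inference fails on the side where the estimate exists. Our results show that enough majority observations restore it for almost all coefficients, at any fixed number of events per variable. Park \cite{park} proposes a different estimator for samples with fewer events than variables.

The closest mathematical work concerns exponential families, since $\beta_*$ is a maximum likelihood estimate in the family generated by the majority distribution. Under moment conditions, Portnoy \cite{portnoy} obtains a remainder of order $d/n$. That bound gives first-order accuracy for $d=o(n)$ and normality of all contrasts for $d=o(\sqrt n)$. For log-concave families we extend these ranges to $o(n^3)$ and $o(n)$. Koltchinskii \cite{kolt} constructs efficient bias-corrected estimators of smooth functionals in log-concave families when $d\le n^a$, $a<1$.

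Our proof uses the recent solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture; see Bizeul, Klartag, and Lehec \cite{bkl} and Balasubramanian and Kasiviswanathan \cite{bk}. The obstacle to a direct expansion is that, beyond $d=n^2$, the information matrix at $\beta_*$ need not be comparable to the true one. We get around this by damping the majority distribution with a Gaussian factor, an idea borrowed from the stochastic localization of Eldan \cite{eldan}. We show that the damped problem is stable, and we then bound the effect of removing the damping.

Section~\ref{s:setup} describes the classifiers and our conditions. Section~\ref{s:main} states the main theorem and shows that it is sharp. Section~\ref{s:finite} treats finite imbalance, and Section~\ref{s:exp} shows that exponential weight functions behave differently. The appendices contain the proofs.

\section{Discriminant Functions}
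\label{s:setup}

\subsection{Empirical Loss and Its Limit}

Let $x_1,\dots,x_n$ be drawn from the minority distribution $F_1$ and $X_1,\dots,X_N$ from the majority distribution $F_0$, all independently, and let $\xb$ be the mean of the $x_i$. In the framework of Eguchi and Copas \cite{eguchi}, a positive weight function $w$ defines the loss
\begin{equation}\label{loss}
\sum_{i=1}^n\int_{\alpha+\beta^\top x_i}^\infty w(u)\,du
+\sum_{j=1}^N\int_{-\infty}^{\alpha+\beta^\top X_j}e^uw(u)\,du ,
\end{equation}
with minimizer $(\alpha_N,\beta_N)$. Logistic regression is the case $w(u)=1/(1+e^u)$. Set
\[
\psi(\beta)=\log\int e^{\beta^\top x}dF_0(x),\qquad
dF_\beta=e^{\beta^\top x-\psi(\beta)}dF_0,\qquad
\phi(m)=\sup_\beta\{\beta^\top m-\psi(\beta)\}.
\]
Under overlap and tail conditions, Theorem 4.1 of \cite{gl} shows that for subexponential $w$, $\beta_N$ converges almost surely to the solution of $\nabla\psi(\beta_*)=\xb$. We study this vector and the associated inverse information matrix,
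\begin{equation}\label{bstar}
\beta_*=\nabla\phi(\xb),\qquad H_*=\nabla^2\phi(\xb)=\Cov(F_*)^{-1},\qquad F_*=F_{\beta_*}.
\end{equation}
The usual estimate of the covariance of $\beta_*$ is $H_*/n$. Writing $D(\cdot\|\cdot)$ for relative entropy, we have $\phi(\xb)=D(F_*\|F_0)$. The distribution $F_*$ is the worst-case alternative of \cite[Section 5.1]{gl}.

\subsection{Log-Concave Classes}

\begin{condition}[Log-concavity]\label{c:lc}
$F_0$ and $F_1$ have log-concave densities on $\R^d$, and the mean $\mu_1$ of $F_1$ lies in the interior $K$ of the support of $F_0$.
\end{condition}

Log-concave densities have exponential tails, so the domain of $\psi$ is open. Hence $\nabla\psi$ is a diffeomorphism from this domain onto $K$, with inverse $\nabla\phi$ (Brown \cite{brown}, Theorem 3.6). In particular, $\beta_*$ exists if $\xb\in K$. Its population counterpart is $\bo=\nabla\phi(\mu_1)$. Put $F^\circ=F_{\bo}$ and $\Sigma=\Cov(F^\circ)$.

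\begin{condition}[Comparable covariances]\label{c:cov}
For some $\kappa\ge1$, $\kappa^{-1}\Sigma\preceq\Cov(F_1)\preceq\kappa\Sigma$.
\end{condition}

The model is \emph{correctly specified} if the log-odds are linear, which means that $F_1=F^\circ$. If labels are generated by a logistic model from any log-concave population, then both conditions hold with $\kappa=1$, because the logistic function is log-concave.

The problem is affine equivariant, so we use the \emph{standard coordinates} $x\mapsto\Sigma^{-1/2}(x-\mu_1)$, $\beta\mapsto\Sigma^{1/2}\beta$. In these coordinates $\mu_1=0$ and $\Sigma=I$, and we write $S=\Cov(F_1)$. A \emph{contrast} is a linear combination $v^\top\beta$ with $v$ a deterministic unit vector. We use $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. Positive constants $c$ and $C$ depend only on $\kappa$, and $a\lesssim b$ means $a\le Cb$. In limits, $n\to\infty$ with $\kappa$ fixed, and $d$, $F_0$, and $F_1$ may depend on $n$.

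\section{Accuracy Under Infinite Imbalance}
\label{s:main}

\subsection{The Main Result}

In standard coordinates the classical approximation to $\beta_*-\bo$ is $\xb$, and the classical approximation to $H_*$ is $I$. The following theorem bounds the errors in both.

\begin{theorem}\label{t:main}
Suppose Conditions \ref{c:lc}--\ref{c:cov} hold, $n\ge C$, and $d\le cn^3$. There is an event $\cE$ of probability at least $1-Ce^{-c\sqrt n}$ on which $\xb\in K$, such that
\begin{align}
\big(\E[\mathbf 1_\cE\,|\beta_*-\bo-\xb|^2]\big)^{1/2}&\lesssim\frac{\sqrt d}{n}+\frac d{n^2},\label{m1}\\
\frac1d\,\E[\mathbf 1_\cE\,\|H_*-I\|_1]&\lesssim\frac1{\sqrt n}.\label{m2}
\end{align}
If also $d\le n^2$, then
\begin{equation}\label{m3}
\E[\mathbf 1_\cE\,\|H_*-I\|]\lesssim\frac{\sqrt d}{n}+\frac{d^{1/6}}{\sqrt n}.
\end{equation}
\end{theorem}

To state the consequences for inference, define the Wald statistic
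\[
t(v)=\frac{\sqrt n\,v^\top(\beta_*-\bo)}{\sqrt{v^\top H_*v}}.
\]

\begin{corollary}[Three thresholds]\label{c:three}
Suppose Condition~\ref{c:lc} holds and the model is correctly specified.
\begin{itemize}
\item[(i)] If $d=o(n)$, then $t(v)\Rightarrow N(0,1)$ for every sequence of unit vectors $v$.
\item[(ii)] If $d=o(n^2)$, then $v^\top(\beta_*-\bo)\to0$ for every such sequence, and $\|H_*-I\|\to0$, in probability.
\item[(iii)] If $d=o(n^3)$, then $|\beta_*-\bo-\xb|=o_P(\sqrt{d/n})$. Moreover, let $v_1,\dots,v_d$ be unit vectors with $\|\sum_jv_jv_j^\top\|$ bounded. Then $t(v_j)\Rightarrow N(0,1)$ uniformly over all $j$ outside a deterministic set of $o(d)$ indices.
\end{itemize}
\end{corollary}

The coefficients of the original features correspond to $v_j\propto\Sigma^{-1/2}e_j$. For these, the hypothesis in (iii) says that the classical correlation matrix of the estimated coefficients has bounded norm.

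\subsection{Sharpness}

Let $y\sim N(0,I_{d-1})$, let $E$ be an independent standard exponential variable, and for $\epsilon\in(0,1]$ set
\begin{equation}\label{ex}
z=\epsilon|y|^2/2+E .
\end{equation}
The pair $(y,z)$ has density proportional to $e^{-(1-\epsilon)|y|^2/2-z}$ on the convex set $\{z>\epsilon|y|^2/2\}$, so it is log-concave. Let both classes have this distribution. The model is then correctly specified with $\bo=0$. The case $\epsilon=1$ is a version of the example of Neyman and Scott \cite{ns}.

\begin{proposition}\label{p:sharp}
In the model (\ref{ex}), let $n,d\to\infty$, and let $b$ be the fitted coefficient of $z$ in standard coordinates. Let $a\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $\epsilon=1$ and $d/n\to a$, the Wald statistic of $b$ converges to $N(-\sqrt{a/2},1)$.
\item[(ii)] If $\epsilon=1$ and $d/n^2\to a$, then $b\to-\sqrt{a/2}$ in probability.
\item[(iii)] If $\epsilon=4n/(d-1)$ and $d/n^2\to\infty$, then $b=-(1+o_P(1))\,d/(8n^2)$. If also $d/n^3\to a$, and the features are rotated so that the $z$-axis points along $(1,\dots,1)$, then the Wald statistic of every coefficient converges to $N(-\sqrt a/8,1)$.
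\end{itemize}
\end{proposition}

Thus neither term in (\ref{m1}) can be dropped, and none of the ranges in Corollary~\ref{c:three} can be enlarged.

The example also explains the two terms. Tilting $F^\circ$ to the noisy mean $\xb$ tends to raise $\E|x|^2$ by $d/n$, which is of order $\sqrt d/n$ standard deviations of $|x|^2$. A feature correlated with $|x|^2$ must offset this shift, and its coefficient acquires a bias of order $\sqrt d/n$. If the shift instead pushes a feature against the boundary of the support, undoing it costs about $(\sqrt d/n)^2$ in relative entropy, and a single coefficient can absorb that whole cost. The damping in our proof is chosen to cancel the shift.

\section{Convergence Under Finite Imbalance}
\label{s:finite}

We now take $w$ to be the logistic weight and keep $N$ finite. Let $H_N/n$ be the $\beta$-block of the inverse Hessian of (\ref{loss}) at its minimizer. This is the covariance matrix reported by standard software. Define
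\[
L=D(F^\circ\|F_0)+\frac{\tr S}{2n},\qquad
W=\Big(1+\frac d{n^2}\Big)\Big(1+|\bo|+\sqrt{\frac dn}\,\Big)\log n .
\]

\begin{theorem}[Cutoff]\label{t:finite}
Assume the conditions of Theorem~\ref{t:main}. For each $\varepsilon>0$ there is an $A=A(\varepsilon,\kappa)$ such that, for $n\ge A$, each of the following holds with probability at least $1-\varepsilon$.
\begin{itemize}
\item[(i)] If $\log N\le L-AW$, a hyperplane strictly separates the two samples, so the logistic loss has no minimizer.
\item[(ii)] If $\log N\ge L+AW$, the logistic loss has a unique minimizer, $|\beta_N-\beta_*|\le1/n$, and $\|H_N-H_*\|\le1/n$.
\end{itemize}
\end{theorem}

It follows that Corollary~\ref{c:three} holds for ordinary logistic regression whenever $(\log N-L)/W\to\infty$.

Suppose the model is correctly specified, so that $\tr S=d$, and that $|\bo|$ and $D(F_1\|F_0)$ are bounded. If $d/n$ is bounded, part (ii) requires only that $N$ exceed a power of $n$. If $n\log^2n\ll d\ll n^3/\log^2n$, then $W=o(L)$, and the transition occurs at
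\[
d=(2+o(1))\,n\log N
\]
for every log-concave distribution. With somewhat more variables than this, logistic regression has no solution. With somewhat fewer, it has one, and almost all of its Wald intervals are valid in the sense of Corollary~\ref{c:three}(iii).

\section{Asymptotically Exponential Weight Functions}
\label{s:exp}

If $w(u)$ grows like $e^{-\lambda u}$ as $u\to-\infty$, with $\lambda\in(0,1)$, the limit $\beta_*(\lambda)$ found by Glasserman and Li \cite{gl} solves
\begin{equation}\label{blam}
\nabla\psi((1-\lambda)\beta)=\frac{\sum_ix_ie^{-\lambda\beta^\top x_i}}{\sum_ie^{-\lambda\beta^\top x_i}}.
\end{equation}
For Gaussian classes its population value is $(\lambda S+(1-\lambda)I)^{-1}\bo$; see \cite[Section 5.3]{gl}. With few events per variable, the estimate has a different limit.

\begin{proposition}\label{p:exp}
Suppose $F_0$ and $F_1$ are Gaussian, Condition~\ref{c:cov} holds, $|\bo|$ is bounded, and $d/n\to\infty$. Then, for every sequence of unit vectors $v$,
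\[
\sup_{0\le\lambda<1}\big|(1-\lambda)\,v^\top\beta_*(\lambda)-v^\top\bo\big|\to0\quad\text{in probability.}
\]
\end{proposition}

In this regime the exponent simply multiplies each limiting contrast by $1/(1-\lambda)$. Even in a correctly specified model, the consistency in Corollary~\ref{c:three}(ii) is therefore special to the subexponential case.

\section{Concluding Remarks}

For log-concave classes under infinite imbalance, the number of events required grows like $d$, $d^{1/2}$, or $d^{1/3}$, depending on the guarantee sought. The saving in events has a price in majority observations, whose logarithm must exceed roughly $d/(2n)$. That price is polynomial in $n$ at a fixed number of events per variable. Near the upper end of our range it is far beyond any real data set, and there the results describe the limiting classifier.

The thresholds concern this particular classifier and the worst log-concave distribution. We have not shown that other estimators face the same limits. Log-concavity also excludes categorical features, and we do not know which dependent discrete distributions obey a similar law.

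\appendix
\section{Proofs for Section~\ref{s:main}}

\subsection{Facts About Log-Concave Distributions}

Log-concavity is preserved by linear maps and convolution, and the $L^1$, $L^2$, and $L^4$ norms of a real log-concave variable are comparable. Let $Y\in\R^k$ be centered and log-concave, with covariance $V\succ0$. The KLS theorem \cite[Theorem 1.1]{bkl} states that, with a universal constant,
\begin{equation}\label{kls}
\Var h(Y)\le C\|V\|\,\E|\nabla h(Y)|^2
\end{equation}
for all locally Lipschitz, square-integrable $h$. By Gromov and Milman \cite{gm}, every 1-Lipschitz $h$ then satisfies
\begin{equation}\label{conc}
\E\exp\big(c|h(Y)-\E h(Y)|/\|V\|^{1/2}\big)\le2 .
\end{equation}
Applying (\ref{kls}) to $V^{-1/2}Y$ gives, for symmetric $M$,
\begin{equation}\label{quad}
\Var(Y^\top MY)\lesssim|V^{1/2}MV^{1/2}|^2 .
\end{equation}
We also use the slicing theorem of Klartag and Lehec \cite{kl}, in its equivalent form for log-concave measures: the density of $Y$ is at most $C^k(\det V)^{-1/2}$.

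\subsection{The Damped Family}

For $s\ge0$, let
\[
\Psi_s(\theta)=\log\int e^{\theta^\top x-s\,x^\top Sx/2}\,dF^\circ(x),
\]
and let $\Phi_s$ be its convex conjugate. For $m\in K$ put $\theta_s(m)=\nabla\Phi_s(m)$ and $H_s(m)=\nabla^2\Phi_s(m)$. The probability measure $G_{m,s}$ proportional to $e^{\theta_s(m)^\top x-s\,x^\top Sx/2}dF^\circ$ is log-concave, with mean $m$ and covariance $V_s(m)=H_s(m)^{-1}$. By dominated convergence and the implicit function theorem, these functions are smooth on $K\times[0,\infty)$, with one-sided derivatives at $s=0$. At $s=0$ we recover the original problem:
\[
\theta_0(m)=\nabla\phi(m)-\bo,\qquad H_0(\xb)=H_*,\qquad \theta_0(0)=0,\qquad H_0(0)=I .
\]
Call $(m,s)$ \emph{regular} if $m\in K$ and $\|H_s(m)-I\|\le1/2$. Let
\[
\cA=\partial_s+\tfrac12\langle S,\nabla_m^2\rangle ,
\]
acting entrywise on vectors and matrices.

\begin{lemma}\label{l:reg}
At a regular point the following hold.
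\begin{itemize}
\item[(i)] The ball of radius $c$ around $m$ lies in $K$.
\item[(ii)] $|\nabla^3\Phi_s[v,M]|\lesssim|v||M|$ and $|\nabla^4\Phi_s[M,M']|\lesssim|M||M'|$ for all vectors $v$ and matrices $M,M'$.
\item[(iii)] $|\cA\theta|+|\partial_s\theta|\lesssim\sqrt d+|m|$ and $|\cA H|+|\partial_sH|\lesssim\sqrt d$.
\item[(iv)] $\|\cA H\|\lesssim1+|H-I|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y=x-m$ with $x\sim G_{m,s}$, so that $\frac23I\preceq V\preceq2I$. For every unit $v$ we have $\E(v^\top Y)_+=\frac12\E|v^\top Y|\ge c$. Since $K$ is convex, this gives (i).

For (ii) we may take $M,M'$ symmetric. The third and fourth cumulant tensors of $Y$ are
\[
k_3[v,M]=\Cov(v^\top Y,Y^\top MY),\qquad
k_4[M,M']=\Cov(Y^\top MY,Y^\top M'Y)-2\tr(MVM'V).
\]
By (\ref{quad}) they satisfy the bounds in (ii). Define symmetric matrices $T_l$ by $a^\top T_lb=k_3[Ha,Hb,H^{1/2}e_l]$. Differentiating $H=(\nabla^2\Psi_s(\theta))^{-1}$ in $m$ gives $\nabla^3\Phi_s[v,M]=-k_3[Hv,HMH]$ and
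\[
\nabla^4\Phi_s[M,M']=-k_4[HMH,HM'H]+\sum_l\big\{\langle T_l,M\rangle\langle T_l,M'\rangle+2\tr(MT_lM'T_l)\big\}.
\]
The bound on $k_3$ implies $\sum_l\langle T_l,M\rangle^2\lesssim|M|^2$ and $\sum_lT_l^2\preceq CI$. The latter gives $\sum_l|MT_l|^2\lesssim|M|^2$. Now (ii) follows from the Cauchy--Schwarz inequality.

The envelope theorem gives $\partial_s\Phi_s=\frac12\langle S,V\rangle+\frac12m^\top Sm$. Therefore
\[
\cA\Phi=\tfrac12\langle S,H+H^{-1}\rangle+\tfrac12m^\top Sm .
\]
The operator $\cA$ commutes with derivatives in $m$. Differentiating once and twice in a direction $v$, we get
\begin{align*}
v^\top\cA\theta&=\tfrac12\nabla^3\Phi_s[v,S-VSV]+v^\top Sm,\\
v^\top(\cA H)v&=\tfrac12\nabla^4\Phi_s[vv^\top,S-VSV]+\tr\big(SV(\partial_vH)V(\partial_vH)V\big)+v^\top Sv .
\end{align*}
Here $|S-VSV|\lesssim|H-I|\le\sqrt d$ and $|\partial_vH|\lesssim|v|$. Thus $\cA H$ is the sum of a matrix of Hilbert--Schmidt norm at most $C|H-I|$ and a matrix of operator norm at most $C$. This proves (iv) and the bounds on $\cA\theta$ and $\cA H$ in (iii). The bounds on $\partial_s\theta$ and $\partial_sH$ follow from (ii) and $|S|\lesssim\sqrt d$.
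\end{proof}

Part (iv) is the purpose of the damping. Without it, the bound would be $\sqrt d$ in place of $1+|H-I|$.

\subsection{A Stability Result}

\begin{lemma}[Step 1]\label{l:stable}
Under the conditions of Theorem~\ref{t:main}, there is an event $\cE$ of probability at least $1-Ce^{-c\sqrt n}$ on which $(t\xb,t^2/n)$ is regular for all $t\in[0,1]$. For each such $t$, with $\theta$ and $H$ evaluated at that point,
\[
\E[\mathbf 1_\cE|\theta-t\xb|^2]\lesssim\frac d{n^2},\qquad
\E[\mathbf 1_\cE|H-I|^2]\lesssim\frac dn,\qquad
\E[\mathbf 1_\cE\|H-I\|]\lesssim\frac{d^{1/6}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
The vector $\xb$ is centered and log-concave with covariance $S/n$, so (\ref{kls}) and (\ref{conc}) apply to it. Put $\eta=(d/n^3)^{1/2}$.

\emph{Localization.} Let $f_t(z)=\min\{\|H_{t^2/n}(tz)-I\|,1/2\}$ if $tz\in K$, and $f_t(z)=1/2$ otherwise. By Lemma~\ref{l:reg}(i), $f_t(z)=1/2$ whenever $tz$ is near the boundary of $K$, so $f$ is jointly continuous. By parts (ii) and (iii), it is $C$-Lipschitz in $z$ and $C(|z|+\sqrt d)$-Lipschitz in $t\in[0,1]$.

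The function $a(t)=\E f_t(\xb)$ is continuous, and $a(0)=0$. Let $T$ be the largest number in $[0,1]$ such that $a\le1/8$ on $[0,T]$, and let $f^*=\sup_{t\le T}f_t$. This function is $C$-Lipschitz. By (\ref{conc}), each of the events $\{f_t(\xb)>3/16\}$, $t\le T$, and the event $\{|\xb|>n^2\}$ has probability at most $2e^{-c\sqrt n}$. A union bound over a grid in $t$ of mesh $n^{-4}$ shows that
\[
\cE=\{f^*(\xb)<1/4\}
\]
has probability at least $1-Ce^{-c\sqrt n}$.

Let $\chi=\min\{1,(3-8f^*)_+\}$. This function is $C$-Lipschitz, and $\chi(\xb)=1$ and $\nabla\chi(\xb)=0$ on $\cE$. For $z$ in the support of $\chi$, the entire path $(tz,t^2/n)$, $t\le T$, is regular. Integrating along the path gives $|\theta|\lesssim|z|+\sqrt d$ there. Every term below that contains $\nabla\chi$ therefore has expectation $O(e^{-c\sqrt n})$, by H\"older's inequality. We prove the stated bounds for $t\le T$ and then show that $T=1$.

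\emph{Means.} We use the construction of Stein kernels in Courtade, Fathi, and Pananjady \cite{cfp}. Let $u$ be a locally Lipschitz vector field such that $u$ and $\nabla u$ have polynomial growth. By (\ref{kls}),
\[
|\E\,x_1^\top u(x_1)|^2\lesssim d\,\E|\nabla u(x_1)|^2 .
\]
The Riesz representation theorem yields a matrix field $\tau$ with $\E|\tau(x_1)|^2\lesssim d$ and $\E\,x_1^\top u(x_1)=\E\langle\tau(x_1),\nabla u(x_1)\rangle$. Linear $u$ show that $\E\tau(x_1)=S$. Put $\bar\tau=n^{-1}\sum_i\tau(x_i)$. Applying the identity to each $x_i$ in turn, and using independence, we get
\begin{equation}\label{stein}
\E\,\xb^\top u(\xb)=\frac1n\E\langle\bar\tau,\nabla u(\xb)\rangle,\qquad \E|\bar\tau-S|^2\lesssim\frac dn .
\end{equation}

Let $g(m,s)$ be either $\theta_s(m)-m$ or $H_s(m)-I$, so that $g(0,0)=0$. In what follows $\chi$ is evaluated at $\xb$, and $g$ and its derivatives at $(t\xb,t^2/n)$. We apply (\ref{stein}) to each entry of $g$, with $u(z)=\chi(z)\nabla g(tz,t^2/n)$. This gives
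\[
\frac{d}{dt}\E[\chi g]=\frac{2t}n\E[\chi\,\cA g]+\frac tn\E[\chi\langle\bar\tau-S,\nabla^2g\rangle]+O(e^{-c\sqrt n}).
\]
By Lemma~\ref{l:reg}(ii) and (\ref{stein}), the second term on the right has Euclidean or Hilbert--Schmidt norm at most $C\eta$. Since $\eta\le\sqrt d/n$, integration and Lemma~\ref{l:reg}(iii) give
\begin{equation}\label{mean1}
|\E[\chi g]|\lesssim\sqrt d/n
\end{equation}
for both choices of $g$. Write $U_t=\chi(H-I)$. Using Lemma~\ref{l:reg}(iv) instead gives
\begin{equation}\label{mean2}
\|\E U_t\|\lesssim\eta+\frac1n\Big(1+\sup_{t'\le T}\E|U_{t'}|\Big).
\end{equation}

\emph{Fluctuations.} Let $Q=U_t-\E U_t$, viewed as a function of $\xb$. Lemma~\ref{l:reg}(ii) and the Lipschitz bound on $\chi$ imply $\sum_l(\partial_lQ)^2\preceq CI$. Applying (\ref{kls}) to the entries of $Qv$ yields
\[
\E Q^2\preceq(C/n)I .
\]
We next bound higher moments, in the manner of Huang and Tropp \cite{ht}. Let $p\in\{2,3\}$. In an eigenbasis of $Q$, the entries of $\partial_l(Q^p)$ are those of $\partial_lQ$ multiplied by divided differences $(a^p-b^p)/(a-b)$ of pairs of eigenvalues. The squares of these factors are at most $p^2(a^{2p-2}+b^{2p-2})/2$. Hence
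\[
\sum_l|\partial_l(Q^p)|^2\le p^2\sum_l\tr\big(Q^{2p-2}(\partial_lQ)^2\big)\lesssim\tr Q^{2p-2}.
\]
Let $Q'$ be an independent copy of $Q$. Expanding in the two eigenbases and using $2a^pb^p\le a^{2p-2}b^2+a^2b^{2p-2}$ gives
\[
|\E Q^p|^2=\E\tr(Q^pQ'^p)\le\tr(\E Q^{2p-2}\,\E Q^2)\lesssim n^{-1}\E\tr Q^{2p-2}.
\]
By (\ref{kls}) for the entries of $Q^p$, these two bounds imply $\E\tr Q^{2p}\lesssim n^{-1}\E\tr Q^{2p-2}$. Thus $\E|Q|^2\lesssim d/n$ and $\E\|Q\|^6\lesssim d/n^3=\eta^2$.

Together with (\ref{mean1}), the first of these gives $\E|U_t|^2\lesssim d/n$. Then (\ref{mean2}) gives $\|\E U_t\|\lesssim\eta+1/n$, and so
\[
\E\|U_t\|\lesssim\eta^{1/3}=d^{1/6}/\sqrt n .
\]
Apart from a term containing $\nabla\chi$, the Jacobian of $\chi(\theta-t\xb)$ is $tU_t$. Hence (\ref{kls}) and (\ref{mean1}) give $\E|\chi(\theta-t\xb)|^2\lesssim d/n^2$.

Finally, $a(T)\le\E\|U_T\|+\PR(\cE^c)\le C\eta^{1/3}+Ce^{-c\sqrt n}$, with constants that do not depend on $T$. For $n$ large and $d/n^3$ small this is less than $1/8$. Continuity of $a$ then forces $T=1$.
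\end{proof}

\subsection{Removing the Damping}

We first show that enlarging many variances is expensive in relative entropy.

\begin{lemma}\label{l:eig}
Let $G$ and $G'$ have log-concave densities, with covariances $V$ and $V'$. The $k$th largest eigenvalue $\lambda_k$ of $V'^{-1/2}VV'^{-1/2}$ satisfies
\[
\sqrt{\lambda_k}\lesssim1+D(G\|G')/k .
\]
\end{lemma}

\begin{proof}
We may assume $V'=I$. Project onto the leading $k$ eigenvectors of $V$, which cannot increase relative entropy, and let $g,g'$ be the resulting densities on $\R^k$. The slicing theorem gives $g\le(C/\sqrt{\lambda_k})^k$. Let $g'$ attain its maximum $M$ at $x_0$. The entropy of $g'$ is at least $-\log M$ and at most that of a standard normal vector, so $M\ge(2\pi e)^{-k/2}$.

For $t\ge1$, set $B_t=\{g'\ge Me^{-tk}\}$. Log-concavity gives $B_t-x_0\subset t(B_1-x_0)$, and $B_1$ has volume at most $e^k/M$. Hence $\int_{B_t}g\le(Ct/\sqrt{\lambda_k})^k$. Log-concavity also gives
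\[
\int_{B_t^c}g'\le e^{-tk/2}\int\sqrt{Mg'(x)}\,dx\le e^{-tk/2}\int g'\Big(\frac{x+x_0}2\Big)dx=2^ke^{-tk/2}.
\]
Take $t=\sqrt{\lambda_k}/(2C)$. If $t<1$ there is nothing to prove. Otherwise $\int_{B_t^c}g\ge1/2$, and restricting to the partition $\{B_t,B_t^c\}$ gives $D(G\|G')\ge\frac12(tk/2-k\log2)-\log2$.
\end{proof}

\begin{lemma}[Step 2]\label{l:remove}
Suppose $(m,s)$ is regular, $0<s\le1$, and $ds^3\le c$. Put $\delta=s\sqrt d$, and suppress the argument $m$. Then
\begin{itemize}
\item[(i)] $D(G_0\|G_s)+D(G_s\|G_0)\lesssim\delta^2$;
\item[(ii)] $|\theta_0-\theta_s|\lesssim\delta+\delta^2+s|m|$;
\item[(iii)] $\|V_0\|^{1/2}+\|H_0\|^{1/2}\lesssim1+\delta^2$ and $\|H_0-H_s\|_1\lesssim\sqrt d\,(1+\delta^2)$;
\item[(iv)] if $\delta\le1$, then $\|H_0-H_s\|\lesssim\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y=x-m$ and $q=y^\top Sy/2$, and write $\E_u$ for expectation under $G_u$, $0\le u\le s$.

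(i) The distributions $G_u$ have the same mean, and $\log(dG_u/dG_s)$ is $(s-u)q$ plus an affine function. Hence
\[
D(G_u\|G_s)+D(G_s\|G_u)=(s-u)(\E_uq-\E_sq)\le J(u):=s(\E_uq-\E_sq).
\]
The $u$-derivative of the log density of $G_u$ is $-q$ plus an affine function. It is orthogonal to all affine functions in $L^2(G_u)$, because the total mass and the mean are fixed. It is therefore minus the residual from the linear regression of $q$ on $y$. With (\ref{quad}), this gives
\[
0\le-J'(u)\le s\Var_uq\lesssim s\tr V_u^2 .
\]

Let $\lambda_k$ be the $k$th largest eigenvalue of $V_u$. Since $V_s\preceq2I$, Lemma~\ref{l:eig} gives $\lambda_k\lesssim1+(J(u)/k)^2$. The Brascamp--Lieb inequality \cite{bl} gives $V_u\preceq(uS)^{-1}$, so also $\lambda_k\lesssim1/u$. Thus
\[
\tr V_u^2\lesssim d+\sum_{k\ge1}\min\{(J/k)^4,u^{-2}\}\lesssim d+\min\{J^4,Ju^{-3/2}\},
\]
where the bound $Ju^{-3/2}$ comes from comparing the sum with an integral over $(0,\infty)$. As $u$ decreases from $s$, and for as long as $J(u)\le1/s$, we therefore have
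\[
-J'(u)\lesssim sd+s\min\{s^{-3},u^{-3/2}\}\,J(u).
\]
Splitting at $u=s^2$ shows that $\int_0^ss\min\{s^{-3},u^{-3/2}\}\,du\le3$. Since $J(s)=0$, Gronwall's inequality gives $J(u)\le Cds^2$. If $ds^3$ is small enough, this is less than $1/(2s)$. By continuity $J$ never reaches $1/s$, and the bound holds down to $u=0$.

(ii) Let $b=\theta_0-\theta_s+sSm$ and $\zeta=b^\top y+s(q-\E_sq)$. Then $dG_0/dG_s$ is proportional to $e^\zeta$ and $\E_s\zeta=0$. Hence $\E_se^\zeta=e^\Delta$, where $\Delta=D(G_s\|G_0)\lesssim\delta^2$. The inequality $e^\zeta\ge1+\zeta+\zeta_+^2/2$ gives $\E_s\zeta_+^2\le2(e^\Delta-1)$, and Jensen's inequality gives $\E_s\zeta_+\le\log(1+e^\Delta)$. Using the first bound if $\Delta\le1$ and the second otherwise, we obtain
\[
\E_s|\zeta|=2\E_s\zeta_+\lesssim\sqrt\Delta+\Delta\lesssim\delta+\delta^2 .
\]
By (\ref{quad}), $s\,\E_s|q-\E_sq|\lesssim\delta$. Hence $|b|\lesssim\E_s|b^\top y|\lesssim\delta+\delta^2$.

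(iii) The first bound is Lemma~\ref{l:eig} with $k=1$, applied in both directions. For the second, let $\tilde y=V_0^{-1/2}y$. Its covariance is $I$ under $G_0$ and $B=V_0^{-1/2}V_sV_0^{-1/2}$ under $G_s$, with $\|B\|^{1/2}\lesssim1+\delta^2$. The matrix $B$ has the same eigenvalues as $V_s^{1/2}H_0V_s^{1/2}$. The trace and operator norms of $H_0-H_s$ are therefore at most $3/2$ times those of $B-I$.

For an orthogonal projection $P$, let $h=|P\tilde y|$. By (\ref{conc}) under $G_0$ and the variational formula for relative entropy, $|\E_sh-\E_0h|\lesssim1+\Delta$. By (\ref{kls}), the standard deviation of $h$ is at most $C(1+\delta^2)$ under either distribution. Comparing root mean squares gives
\[
\big|\sqrt{\tr PB}-\sqrt{\tr P}\big|\lesssim1+\delta^2 .
\]
Since $\delta^2\le\sqrt d$, it follows that $|\tr P(B-I)|\lesssim\sqrt d(1+\delta^2)$. Now let $P$ project onto the positive and then the negative eigenspaces of $B-I$.

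(iv) If $\delta\le1$, then $\|B\|\lesssim1$, so for unit $v$ the variable $v^\top\tilde y$ has bounded fourth moment under both distributions. By Cauchy--Schwarz, $|\E_s(v^\top\tilde y)^2-\E_0(v^\top\tilde y)^2|$ is at most a constant times the Hellinger distance between $G_s$ and $G_0$. That distance is at most $\sqrt\Delta\lesssim\delta$.
\end{proof}

\subsection{Proofs of the Main Statements}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\cE$ be the event in Lemma~\ref{l:stable}, and from now on put $\delta=\sqrt d/n$. On $\cE$, Lemma~\ref{l:remove} applies at $(t\xb,t^2/n)$. Combining its part (ii) with Lemma~\ref{l:stable} and $\E|\xb|^2\lesssim d/n$ gives
\begin{equation}\label{ray}
\big(\E[\mathbf 1_\cE|\nabla\phi(t\xb)-\bo-t\xb|^2]\big)^{1/2}\lesssim\delta+\delta^2,\qquad 0\le t\le1 .
\end{equation}
At $t=1$ this is (\ref{m1}). Part (iv) and Lemma~\ref{l:stable} give (\ref{m3}).

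For (\ref{m2}), Lemma~\ref{l:stable} gives $\E[\mathbf 1_\cE\|H_{1/n}(\xb)-I\|_1]\lesssim\sqrt d\sqrt{d/n}$. It remains to bound $\|H_*-H_{1/n}(\xb)\|_1$. If $d\le n$, part (iv) bounds it by $Cd\delta\le Cd/\sqrt n$. If $n<d\le n^3$, part (iii) bounds it by $C(\sqrt d+d^{3/2}/n^2)\lesssim d/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:three}]
Here $S=I$, and the Berry--Esseen theorem gives $\sqrt n\,v^\top\xb\Rightarrow N(0,1)$ uniformly over unit $v$. Let $R=\beta_*-\bo-\xb$, so that $|R|=O_P(\delta+\delta^2)$. This is $o_P(n^{-1/2})$, $o_P(1)$, and $o_P(\sqrt{d/n})$ in the three cases. With (\ref{m3}), this proves (i), (ii), and the first claim of (iii). For the last claim,
\[
\frac1d\sum_j\Big\{n(v_j^\top R)^2+|v_j^\top H_*v_j-1|\Big\}
\le\Big\|\sum_jv_jv_j^\top\Big\|\,\frac{n|R|^2+\|H_*-I\|_1}{d}\to0
\]
in probability. Let $a_j$ be the expectation of the $j$th term in braces, truncated at 1 and set equal to 1 off $\cE$. The average $\bar a$ of the $a_j$ tends to zero. All but at most $d\sqrt{\bar a}$ indices have $a_j\le\sqrt{\bar a}$, and Slutsky's lemma applies uniformly to these.
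\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
Let $p=d-1$. The variable $z$ is uncorrelated with $y$ and has variance $\omega^2=1+\epsilon^2p/2$. Write the coefficient vector for $(y,z)$ as $(\theta,1-r)$, so that $b=\omega(1-r)$, and put $q=1+\epsilon(r-1)$. Under the tilted distribution, $y\sim N(\theta/q,I/q)$ and $E$ is exponential with rate $r$. Matching means gives $\theta=q\bar y$ and
\begin{equation}\label{ex1}
\frac{\epsilon p}{2q}+\frac1r=\bar z-\frac\epsilon2|\bar y|^2=\frac\epsilon{2n}\sum_i|y_i-\bar y|^2+\bar E .
\end{equation}
The sum is chi-squared with $p(n-1)$ degrees of freedom. Therefore
\begin{equation}\label{ex2}
\frac{\epsilon p}2\Big(1-\frac1q\Big)+1-\frac1r=\frac{\epsilon p}{2n}-\frac{\omega\zeta}{\sqrt n},\qquad\zeta\Rightarrow N(0,1).
\end{equation}
Differentiating $(\theta,1-r)$ with respect to $(\bar y,\bar z)$, using (\ref{ex1}), shows that in the coordinates $(y,z)$,
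\begin{equation}\label{ex3}
v^\top H_*v=q|v_y|^2+\frac{(v_z-\epsilon\bar y^\top v_y)^2}{\epsilon^2p/(2q^2)+1/r^2}.
\end{equation}

If $\epsilon=1$, then $q=r$, and the left side of (\ref{ex2}) is $\omega^2(1-1/r)$. Hence $r\to1$ in probability and $b=r(\zeta/\sqrt n-p/(2n\omega))$. By (\ref{ex3}), the Wald statistic equals $\zeta-p/(2\omega\sqrt n)$. Since $p/(2\omega)\sim\sqrt{d/2}$, this proves (i) and (ii).

If $\epsilon=4n/p$ and $p/n^2\to\infty$, then $\omega\to1$, and (\ref{ex2}) becomes
\[
2n(1-1/q)+1-1/r=2+o_P(1).
\]
As $1-1/r<1$, we get $q-1\ge(1+o_P(1))/(2n)$, and so $r-1=(q-1)/\epsilon\to\infty$. Substituting back gives $q-1=(1+o_P(1))/(2n)$ and $r=(1+o_P(1))\,d/(8n^2)$.

After the rotation, each coordinate direction has $v_z=d^{-1/2}$ and $|v_y|^2=1-1/d$. Its coefficient, multiplied by $\sqrt n$, is
\[
q\sqrt n\,v_y^\top\bar y+(1-r)\sqrt{n/d}\Rightarrow N(-\sqrt a/8,1).
\]
The last term of (\ref{ex3}) is $O_P(n^{-2})$, so $v^\top H_*v\to1$ in probability. This proves (iii).
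\end{proof}

\section{Proofs for Section~\ref{s:finite}}

The log likelihood ratio of $F_*$ with respect to $F_0$ is
\[
\ell(x)=\phi(\xb)+\beta_*^\top(x-\xb).
\]
Let $\xi(x)=(1,H_*^{1/2}(x-\xb))\in\R^{d+1}$. We first collect the properties of the minority sample that we need.

\begin{lemma}\label{l:minor}
Under the conditions of Theorem~\ref{t:main}, for each $\varepsilon>0$ there is an $A_0=A_0(\varepsilon,\kappa)$ such that, for $n\ge A_0$ and with probability at least $1-\varepsilon/2$, we have $\xb\in K$ and
\begin{gather*}
|\phi(\xb)-L|\le A_0W,\qquad
\max_i|\beta_*^\top(x_i-\xb)|\le A_0W,\qquad
|H_*^{-1/2}\beta_*|\le\frac{A_0W}{\log n},\\
\|H_*\|\lesssim n^2,\qquad\max_i|\xi(x_i)|\le n^3 .
\end{gather*}
\end{lemma}

\begin{proof}
All $O_P$ bounds here are uniform, given $\kappa$. Integrating $\nabla\phi$ along $[0,\xb]$ and using (\ref{ray}), we get
\[
\phi(\xb)=D(F^\circ\|F_0)+\xb^\top\bo+\tfrac12|\xb|^2+O_P\big((\delta+\delta^2)\sqrt{d/n}\big).
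\]
Also $\xb^\top\bo=O_P(|\bo|/\sqrt n)$, and $|\xb|^2=\tr S/n+O_P(\delta)$ by (\ref{quad}). This proves the first bound.

Write $\beta_*=\bo+\xb+R$. Since $\delta+\delta^2\lesssim\sqrt{d/n}$, we have $|\beta_*|\le|\bo|+O_P(\sqrt{d/n})$. The last three bounds now follow from Lemma~\ref{l:remove}(iii), the inequality $\delta^2\le n$, and the estimate $\max_i|x_i|=O_P(\sqrt d+\log n)$ given by (\ref{conc}).

For the second bound we treat the three parts of $\beta_*$ separately. By (\ref{conc}) and a union bound, $\bo$ contributes $O_P(|\bo|\log n)$. Next,
\[
\xb^\top(x_i-\xb)=(\xb-x_i/n)^\top x_i+\big(|x_i|^2/n-|\xb|^2\big).
\]
The two factors in the first term are independent, and the two quantities in the second term both have mean $\tr S/n$. By (\ref{conc}), the largest absolute value over $i$ is $O_P((1+\sqrt{d/n})\log n)$.

To treat $R$, condition on $\xb$, which fixes $R$. The $x_i$ then share a log-concave conditional law with mean $\xb$. An inequality of Bobkov \cite{bobkov} bounds the Poincar\'e constant of any log-concave vector $X$, and hence $\|\Cov X\|$, by $C(\Var|X|^2)^{1/2}$. Therefore
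\[
\E\|\Cov(x_1\mid\xb)\|^2\lesssim\E\Var(|x_1|^2\mid\xb)\le\Var|x_1|^2\lesssim d .
\]
Applying (\ref{conc}) conditionally gives $\max_i|R^\top(x_i-\xb)|=O_P((\delta+\delta^2)d^{1/4}\log n)$. This is $O_P(W)$, because $(\delta+\delta^2)d^{1/4}=(\delta^{1/2}+\delta^{3/2})\sqrt{d/n}$.
\end{proof}

The rest of the argument truncates the likelihood ratio near its typical value, as in the analysis of importance sampling by Chatterjee and Diaconis \cite{cd}.

\begin{proof}[Proof of Theorem~\ref{t:finite}]
Fix a minority sample satisfying Lemma~\ref{l:minor}. It suffices to show that each conclusion holds with conditional probability $1-O(1/n)$. Note that $W\ge\log n$.

(i) If $A>2A_0+1$, then $\ell(x_i)\ge L-2A_0W>\log(nN)$ for every $i$. Since $\int e^\ell dF_0=1$, Markov's inequality and a union bound give $\max_j\ell(X_j)<\log(nN)$ with probability at least $1-1/n$. The affine function $\ell$ then separates the samples.

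(ii) Put $t=\log(N/n)-\phi(\xb)$, so that $t\ge(A-A_0-1)W$. Define
\[
q(x)=\frac nNe^{\ell(x)}=e^{\beta_*^\top(x-\xb)-t},\qquad\hat q=\min\{1,q\}.
\]
Write $\E_*$ for expectation under $F_*$. For any $F_*$-integrable $h$,
\begin{equation}\label{com}
\frac Nn\,\E[q(X_1)h(X_1)]=\E_*h .
\end{equation}
We have $\hat q\le q^a$ for $a=c\log n/(A_0W)\le1$, and (\ref{conc}) for the real variable $\beta_*^\top(x-\xb)$ gives $\E_*q^a\le2e^{-at}$. So for $A$ large enough,
\[
\E_*\hat q\le n^{-100},\qquad\max_i\hat q(x_i)\le n^{-100}.
\]
Since $\E_*|\xi|^8\lesssim d^4\le n^{12}$, Cauchy--Schwarz gives $\E_*[\hat q|\xi|^4]\lesssim n^{-44}$.

Parametrize the affine scores as $\log q(x)+\gamma^\top\xi(x)$, $\gamma\in\R^{d+1}$, and let $\Lambda(\gamma)$ be the logistic loss divided by $n$. Let $\sigma$ be the logistic function and $e_0=(1,0,\dots,0)$. Then $n^{-1}\sum_i\xi(x_i)=e_0=\E_*\xi$ and $\E_*\xi\xi^\top=I$. With sums running over both samples,
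\[
\nabla\Lambda(0)=-e_0+\frac1n\sum\frac q{1+q}\,\xi,\qquad
\nabla^2\Lambda(\gamma)=\frac1n\sum\sigma'(\log q+\gamma^\top\xi)\,\xi\xi^\top .
\]

At $\gamma=0$, the minority sample contributes at most $n^{-94}$ to either sum. By (\ref{com}), the majority contributions have means $\E_*[\xi/(1+q)]$ and $\E_*[\xi\xi^\top/(1+q)^2]$. These differ from $e_0$ and $I$ by at most $2\E_*[\hat q|\xi|^2]$. The total variance of either majority contribution is at most
\[
\frac N{n^2}\,\E[\hat q(X_1)^2|\xi(X_1)|^4]\le\frac1n\E_*[\hat q|\xi|^4]\lesssim n^{-45}.
\]
Hence $\E|\nabla\Lambda(0)|+\E|\nabla^2\Lambda(0)-I|\lesssim n^{-22}$.

Let $r=n^{-10}$. Because $\log\sigma'$ is 1-Lipschitz and $\sigma'(\log q)\le\hat q$,
\[
\sup_{|\gamma|\le r}\|\nabla^2\Lambda(\gamma)-\nabla^2\Lambda(0)\|\le\frac1n\sum\hat q\,|\xi|^2(e^{r|\xi|}-1).
\]
By (\ref{com}) and (\ref{conc}), the right side has expectation at most $n^{-94}+r\,\E_*[|\xi|^3e^{r|\xi|}]\lesssim n^{-5}$. Markov's inequality now shows that, with probability $1-O(1/n)$,
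\[
|\nabla\Lambda(0)|\le n^{-21},\qquad\sup_{|\gamma|\le r}\|\nabla^2\Lambda(\gamma)-I\|\le n^{-4}.
\]
On this event $\Lambda$ exceeds $\Lambda(0)$ on the sphere of radius $5n^{-21}$ and is strictly convex inside it. Being convex everywhere, it has a unique minimizer $\hat\gamma$, which lies inside that sphere.

The vector $\beta_N-\beta_*$ is $H_*^{1/2}$ applied to the last $d$ coordinates of $\hat\gamma$. Likewise $H_N=H_*^{1/2}MH_*^{1/2}$, where $M$ is the corresponding block of $\nabla^2\Lambda(\hat\gamma)^{-1}$. Since $\|H_*\|\lesssim n^2$ and $\|M-I\|\lesssim n^{-4}$, both bounds in (ii) follow.
\end{proof}

\section{Proofs for Section~\ref{s:exp}}

\begin{proof}[Proof of Proposition~\ref{p:exp}]
In standard coordinates $F_0=N(-\bo,I)$. Put $\theta=(1-\lambda)\beta_*(\lambda)$, let $p_i$ be the normalized weights on the right side of (\ref{blam}), and set $a_i=p_i-1/n$ and $h=\sum_ia_ix_i$. Equation (\ref{blam}) says that $\theta=\bo+\xb+h$.

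The weight $p_i$ is a nonincreasing function of $\theta^\top x_i$, so $\theta^\top h\le0$. Thus $|h|^2\le-(\bo+\xb)^\top h$. Let $\Pi$ project onto the span of the vectors $x_i-\xb$, which contains $h$. Then $|h|\le|\bo|+|\Pi\xb|$. For a Gaussian sample $\Pi$ is independent of $\xb$, so $\E|\Pi\xb|^2\le\kappa$. Hence $\sup_\lambda|h|=O_P(1)$.

Since $d/n\to\infty$, the matrix with columns $x_i$ has smallest singular value at least $c\sqrt d$ with probability tending to one (Davidson and Szarek \cite{ds}, Theorem II.13). Hence $\sup_\lambda|a|=O_P(d^{-1/2})$, and
\[
\sup_\lambda|v^\top h|\le\sup_\lambda|a|\,\Big(\sum_i(v^\top x_i)^2\Big)^{1/2}=O_P(\sqrt{n/d}).
\]
Together with $v^\top\xb=O_P(n^{-1/2})$, this proves the proposition.
\end{proof}

\end{document}
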